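# How many test functions does Stein's method of moments need? Sharp rates for exponential families on compact manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein's method of moments can improve on score matching by combining $K$ test functions that are fixed in advance. For smooth exponential families on compact manifolds, we ask how large $K$ must be to lose at most a fraction $\varepsilon$ of the Fisher information throughout a fixed parameter ball. Let $N=\log(1/\varepsilon)/(2\log\log(1/\varepsilon))$ and $\varepsilon\to0$. With one parameter, and a sufficient statistic that is regular at its extremes, the optimal $K$ is asymptotic to $N$. With $d\ge2$ parameters and a rank condition on the sufficient statistic, $O(N^{d/2})$ test functions suffice. This order is almost surely necessary after an arbitrarily small random perturbation of the base density. For the von Mises–Fisher model on $\mathbb S^{d-1}$, $d\ge3$, with bounded concentration, we give $(d+o(1))N$ explicit test functions that suffice. The optimal number of gradient test functions is instead asymptotic to $2N^{d-1}/(d-1)!$. In this model, the efficiency bound can be approached much faster than the Wasserstein score functions can be approximated.

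## 1 Introduction

We study exponential families
$$q_\theta(x)=\frac1{Z(\theta)}\exp\big(\theta^\top t(x)+b(x)\big),\qquad\theta\in\mathbb R^d,$$
on a compact manifold. Many models for directional, compositional and truncated data have this form, and $Z(\theta)$ is often hard to evaluate. Score matching (Hyvärinen, 2005) and Stein's method of moments (SMoM; Ebner et al., 2025) avoid $Z(\theta)$, usually at a cost in asymptotic variance.

Nagai & Yano (2026a) showed how to reduce this cost. They fix $K$ additional test functions, such as neural networks with random weights, and combine them optimally with the test functions of score matching. They interpret the procedure as enlarging a subspace until it covers the gradients of the Wasserstein score functions, and they remark that the variance approaches the efficiency bound as $K$ grows. This raises two questions. How fast can the convergence be for the best possible test functions? Is approximating the Wasserstein score functions the most economical way to achieve it?

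We call the span of the fixed test functions a dictionary. Let $K(\varepsilon)$ be the smallest dimension of a dictionary that retains a fraction $1-\varepsilon$ of the Fisher information everywhere in a given parameter ball. The model and the ball are fixed, $\varepsilon\to0$, and
$$N_\varepsilon:=\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}.$$

We first show that $K(\varepsilon)\ge(1-o(1))N_\varepsilon$ whenever one linear combination of the sufficient statistics is regular at its extremes. For $d=1$ this is exact, including the constant (Theorem 1). For $d\ge2$, a Taylor expansion in $\theta$ gives a dictionary of dimension $O(N_\varepsilon^d)$. Under a rank condition on $t$, we reduce this to $O(N_\varepsilon^{d/2})$ (Theorem 2). The exponent $d/2$ is optimal for almost every member of a family of small perturbations of $b$ (Theorem 3).

The second question has a negative answer already for the von Mises–Fisher model on $\mathbb S^{d-1}$, $d\ge3$. There $K(\varepsilon)$ has order $N_\varepsilon$. A dictionary of gradients needs dimension of order $N_\varepsilon^{d-1}$, and so does any dictionary that approximates the gradients of the Wasserstein score functions to accuracy $\sqrt\varepsilon$ (Theorem 4).

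### 1.1 Literature review and contributions

The closest works are Nagai & Yano (2026a) and Kume & Walker (2026). The latter combines weighted score matching equations by the generalized method of moments (Hansen, 1982). Ebner et al. (2025) obtained efficiency from parameter-dependent test functions that solve the Stein equation for the Fisher score. Mardia et al. (2016) and Fischer et al. (2024) developed score matching and SMoM on the sphere. Koehler et al. (2023) related the efficiency of score matching to isoperimetry, and Nagai & Yano (2026b) characterized exact efficiency for a wider class of scoring rules. In econometrics, approaching an efficiency bound by adding moment conditions goes back at least to Chamberlain (1987). These works do not give optimal rates in the number of Stein test functions. Our lower bounds hold for every dictionary, and our constructions match them.

Several tools come from other areas. The exponent $d/2$ has an algebraic counterpart in the determinantal representations of Boralevi et al. (2017), and Lemma 3 adapts their way of splitting monomials. Counting sign patterns to prove lower bounds for nonlinear approximation is due to Warren (1968). Lemma 2 is in the spirit of the Loewner approach to rational interpolation (Antoulas & Anderson, 1986), and we combine it with the classical length–area method. We also use cutoffs built by repeated convolution (Hörmander, 1990) and a standard averaging argument for Kolmogorov widths (Pinkus, 1985).

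### 1.2 Organization

Section 2 defines the information loss of a dictionary. Section 3 gives the lower bounds and the matching upper bounds. Section 4 compares optimal dictionaries with the Wasserstein score functions, and Section 5 concludes. Appendices A–D contain the longer proofs.

## 2 Preliminaries

Let $\mathcal M$ be a compact connected $p$-dimensional Riemannian manifold with corners, possibly without boundary. Its interior is $\mathcal M^\circ$, and $\|\cdot\|_2$ is the $L^2$ norm for its volume measure. The functions $t=(t_1,\dots,t_d)$ and $b$ are smooth on $\mathcal M$, and $1,t_1,\dots,t_d$ are linearly independent.

Write $m(\theta)=\mathrm E_\theta[t]$. The Fisher score is $t-m(\theta)$, and its covariance $\mathcal I(\theta)$ is the Fisher information. We fix $\Theta_0=\{\|\theta\|\le r\}$ with $r>0$. A ball with another centre is covered by changing $b$. Positive constants $c,C$ may change from line to line. They do not depend on $\theta\in\Theta_0$, on the dictionary, or on the integers $K$ and $n$. The letter $n$ always denotes an order of approximation.

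A test function is a smooth vector field whose normal component vanishes on the boundary. The Stein operator is
$$\mathcal A_\theta f=\frac{\nabla\cdot(q_\theta f)}{q_\theta}=\mathcal A_0f+\sum_{j=1}^d\theta_j\langle f,\nabla t_j\rangle,\tag{1}$$
and $\mathrm E_\theta[\mathcal A_\theta f]=0$. A smooth weight vanishing on the boundary can be absorbed into $f$. An SMoM estimator solves $\sum_i\mathcal A_\theta f_{\theta,j}(X_i)=0$ for $j=1,\dots,d$, where the $X_i$ are independent draws from $q_{\theta^\star}$.

**Definition 1.** A *dictionary* is a finite-dimensional space $V$ of test functions, and its *size* is $\dim V$. Its *information loss* at $\theta$ is
$$\ell(V,\theta)=\max_{a\ne0}\ \min_{f\in V}\frac{\mathrm E_\theta\big[(a^\top(t-m(\theta))-\mathcal A_\theta f)^2\big]}{a^\top\mathcal I(\theta)a}.$$
Put $\ell(V)=\sup_{\theta\in\Theta_0}\ell(V,\theta)$, and let $K(\varepsilon)$ be the least size of a dictionary with $\ell(V)\le\varepsilon$.

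Let $\mathcal I_V(\theta)$ be the covariance of the $L^2(q_\theta)$-projection of the Fisher score onto $\mathcal A_\theta V$. By Pythagoras' theorem, $\ell(V,\theta)\le\varepsilon$ means that $\mathcal I_V(\theta)\succeq(1-\varepsilon)\mathcal I(\theta)$.

We consider SMoM estimators with the usual asymptotic linear representation (Nagai & Yano, 2026a, equation (2) and Lemma 2). Writing $f_j=f_{\theta^\star,j}$, their asymptotic variance is $\operatorname{AVar}[\hat\theta]=G^{-1}UG^{-\top}$, where
$$G_{jk}=\mathrm E_{\theta^\star}\langle f_j,\nabla t_k\rangle,\qquad U_{jk}=\mathrm E_{\theta^\star}[\mathcal A_{\theta^\star}f_j\,\mathcal A_{\theta^\star}f_k].$$
The next standard fact gives $\ell$ its statistical meaning.

**Lemma 1.** *If $f_1,\dots,f_d\in V$, then $\operatorname{AVar}[\hat\theta]^{-1}\preceq\mathcal I_V(\theta^\star)$. When $\mathcal I_V(\theta^\star)$ is invertible, equality holds for some choice of the $f_j$ in $V$.*

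*Proof.* Integration by parts gives $G_{jk}=-\mathrm E_{\theta^\star}[(\mathcal A_{\theta^\star}f_j)(t_k-m_k(\theta^\star))]$. Thus $G^\top U^{-1}G$ is the covariance of the projection of the score onto the span of the $\mathcal A_{\theta^\star}f_j$, which lies in $\mathcal A_{\theta^\star}V$. Equality holds when $\mathcal A_{\theta^\star}f_j$ is the projection of the $j$th score onto $\mathcal A_{\theta^\star}V$. ∎

**Remark 1 (Estimators covered).** The estimator in Theorem 2 of Nagai & Yano (2026a) uses the dictionary spanned by $\nabla t_1,\dots,\nabla t_d$ and their fields $\tilde v_1,\dots,\tilde v_K$. Their $K$ therefore differs from our size by at most $d$, once redundant fields are removed. We allow the coefficients within $V$ to depend on the true parameter, but $V$ itself is fixed. Test functions rebuilt from a pilot estimate, as in Ebner et al. (2025), lie outside this definition.

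On $\Theta_0$, the densities and the eigenvalues of $\mathcal I(\theta)$ are bounded above and away from zero. Hence
$$c\,\ell(V,\theta)\le\max_j\min_{f\in V}\|t_j-m_j(\theta)-\mathcal A_\theta f\|_2^2\le C\,\ell(V,\theta).\tag{2}$$
We also use repeatedly that, for fixed $C>0$, the solution of $(C/n)^{2n}=\varepsilon$ satisfies $n\sim N_\varepsilon$.

## 3 Main results

A Taylor expansion in $\theta$, carried out in Appendix A, shows that every family in Section 2 satisfies
$$K(\varepsilon)\le\Big(\frac1{(d-1)!}+o(1)\Big)N_\varepsilon^d.\tag{3}$$
This section determines how far (3) can be improved under the assumptions stated below.

### 3.1 A lower bound for every dictionary

**Assumption 1.** There is a unit vector $\xi$ with the following property. Let $T=\xi^\top t$ have range $[T_-,T_+]$. Under $q_0$, each of $T_+-T$ and $T-T_-$ has, on some interval $[0,s_0)$, a density $s^{a-1}\phi(\sqrt s)$. Here $a>0$, $\phi$ is smooth on $[0,\sqrt{s_0}]$, and $\phi(0)>0$. The pair $(a,\phi)$ may differ at the two ends.

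**Theorem 1.** *Suppose Assumption 1 holds, and let $\eta>0$. For all sufficiently large $K$, every dictionary of size at most $K$ satisfies*
$$\ell(V,\tau\xi)>K^{-2(1+\eta)K}$$
*for all $\tau\in[-r,r]$ outside a set of Lebesgue measure at most $\eta$. Consequently $K(\varepsilon)\ge(1-o(1))N_\varepsilon$. If $d=1$, then $K(\varepsilon)\sim N_\varepsilon$.*

**Example 1 (Directional and compositional models).** Suppose $\mathcal M$ has no boundary and $T$ attains its extremes on nondegenerate critical submanifolds. The Morse–Bott lemma and polar coordinates then give Assumption 1. This covers the von Mises–Fisher model with $T=x_1$, the Bingham model with $T=x_1^2$, and the matrix Bingham model with $T=(XX^\top)_{11}$. By reflection it also covers the polynomially tilted pairwise interaction model with all shape parameters equal to $-1/2$. Theorem 1 thus applies to both manifold experiments of Nagai & Yano (2026a), whatever networks are used.

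The proof rests on the following lemma, which turns a small dictionary into a rational approximation of the mean. Put $M(z)=\mathrm E_0[e^{zT}]$ and $\mu=M'/M$, so that $\mu(\tau)=\mathrm E_{\tau\xi}[T]$ for real $\tau$.

**Lemma 2.** *Let $\dim V\le K$. Take distinct real numbers $\tau_0,\dots,\tau_K$ and $f_0,\dots,f_K\in V$, and put*
$$u_i=T-\mu(\tau_i)-\mathcal A_{\tau_i\xi}f_i,\qquad\Pi_i(z)=\prod_{j\ne i}(z-\tau_j).$$
*There are real $c_i$ with $\max_i|c_i|=1$ such that $Q=\sum_ic_i\Pi_i$ and $P=\sum_ic_i\mu(\tau_i)\Pi_i$ satisfy*
$$Q(z)M'(z)-P(z)M(z)=\sum_ic_i\Pi_i(z)\,\mathrm E_0[u_ie^{zT}],\qquad z\in\mathbb C.$$

*Proof.* From (1) and $\mathrm E_0[\mathcal A_0(e^{zT}f_i)]=0$ we get
$$\mathrm E_0[u_ie^{zT}]=M'(z)-\mu(\tau_i)M(z)+(z-\tau_i)\,\mathrm E_0[\langle f_i,\nabla T\rangle e^{zT}].$$
Choose the $c_i$ so that $\sum_ic_if_i=0$. Multiply by $c_i\Pi_i(z)$ and sum over $i$. The last terms cancel because $(z-\tau_i)\Pi_i(z)$ does not depend on $i$. ∎

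*Proof of Theorem 1.* Constants may depend on $\eta$. Put
$$\delta=K^{-(1+\eta)K},\qquad R=K^{1+\eta/2},\qquad h=K^{\eta/4}.$$
We work on the two vertical segments $z=\pm h+\mathrm iy$, $|y|\le R$.

*Step 1: the mean on the segments.* Uniformly on these segments, as $K\to\infty$,
$$|M(z)|\ge R^{-C}e^{T_\pm\operatorname{Re}z},\qquad\mu(z)=T_\pm+o(1).\tag{4}$$
On the right segment, $\operatorname{Re}z\ge|z|^\gamma$ for a fixed $\gamma>0$. Let $S=T_+-T$, and expand $\phi(\sqrt s)$ in powers of $\sqrt s$ up to order $J$. In $\mathrm E_0[e^{-zS}]$, the power $s^{a-1+j/2}$ contributes its coefficient times $\Gamma(a+j/2)z^{-a-j/2}$. The Taylor remainder contributes $O(h^{-a-J/2})$, and the ranges $s\ge s_0$ contribute $O(e^{-s_0h})$. Taking $J$ large, and treating $\mathrm E_0[Se^{-zS}]$ in the same way, we obtain
$$\mathrm E_0[e^{-zS}]=\phi(0)\Gamma(a)z^{-a}(1+o(1)),\qquad\mathrm E_0[Se^{-zS}]=O(|z|^{-a-1}).$$
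This proves (4) on the right segment. The left segment is symmetric.

*Step 2: a rational approximation.* Suppose $\ell(V,\tau\xi)\le\delta^2$ on a subset of $[-r,r]$ of measure greater than $\eta$. That subset contains points $\tau_0<\dots<\tau_K$ with gaps at least $\eta/(3K)$. Choose $f_i\in V$ with $\mathrm E_0|u_i|\le C\delta$, and apply Lemma 2. Since $|\mathrm E_0[u_ie^{zT}]|\le C\delta e^{T_\pm\operatorname{Re}z}$ on the segments, (4) gives
$$|Q(z)\mu(z)-P(z)|\le C(K+1)(3R)^KR^C\delta\le C^KK^{-\eta K/2}.\tag{5}$$

*Step 3: the denominator is usually not small.* Take $i$ with $|c_i|=1$. Then
$$|Q(\tau_i)|\ge\Big(\frac\eta{3K}\Big)^Ki!\,(K-i)!\ge c^K.$$
For each root $\zeta$ of $Q$, we have $|\tau_i-\zeta|\le|z-\zeta|+3R$ on either segment. Therefore
$$\frac1{2R}\int_{-R}^R\log^+\frac{|\tau_i-\zeta|}{|\pm h+\mathrm iy-\zeta|}\,dy\le\int_0^1\log(1+3/v)\,dv<3.$$
Sum over the at most $K$ roots and apply Markov's inequality. On each segment, $|Q(z)|\ge e^{-12K}|Q(\tau_i)|$ except for a set of $y$ of measure at most $R/2$. By (4) and (5), the rational function $\varphi=P/Q$ therefore satisfies
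$$\varphi(-h+\mathrm iy)=T_-+o(1),\qquad\varphi(h+\mathrm iy)=T_++o(1)$$
uniformly for $y$ in a set of measure at least $R$.

*Step 4: length and area.* Let $\varphi^\#=|\varphi'|/(1+|\varphi|^2)$ be the spherical derivative. For each such $y$ we have $\int_{-h}^h\varphi^\#(x+\mathrm iy)\,dx\ge c$, because $T_-\ne T_+$. A rational function of degree at most $K$ covers the Riemann sphere at most $K$ times. The Cauchy–Schwarz inequality now gives
$$\pi K\ge\iint_{\mathbb C}(\varphi^\#)^2\ge\frac{c^2R}{2h}=\frac{c^2}2K^{1+\eta/4},$$
which fails for large $K$.

This proves the first assertion. Since $\eta$ is arbitrary, $K(\varepsilon)\ge(1-o(1))N_\varepsilon$. For $d=1$, the reverse inequality is (3). ∎

### 3.2 The optimal size for several parameters

The rank of $t$ at a point is the dimension of the span of $\nabla t_1,\dots,\nabla t_d$ there.

**Assumption 2.** One of the following holds.

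(a) The rank of $t$ is $d$ at every point of $\mathcal M$.

(b) $\mathcal M$ has no boundary, the rank of $t$ is at least $d-1$ everywhere, and the points of rank $d-1$ form a submanifold $\Sigma$ of dimension at most $p-d$.

**Theorem 2.** *Let $d\ge2$. Under Assumption 2, $K(\varepsilon)=O(N_\varepsilon^{d/2})$ for every smooth $b$.*

To show that the exponent is optimal, fix any $\eta>0$ and put
$$b_\omega=b+\eta\sum_{\alpha\in\mathbb Z_{\ge0}^d\setminus\{0\}}\omega_\alpha\frac{t^\alpha}{\alpha!},$$
where the $\omega_\alpha$ are independent and uniform on $[-1,1]$. The perturbation is $O(\eta)$ in every $C^k$ norm.

**Theorem 3.** *Let $d\ge2$, and suppose $t$ has rank $d$ at some point. There is $c_d>0$, depending only on $d$, such that for almost every $\omega$ the family with base $b_\omega$ satisfies*
$$\liminf_{\varepsilon\to0}K(\varepsilon)/N_\varepsilon^{d/2}\ge c_d.$$

The dictionary in Theorem 3 may be chosen with full knowledge of $\omega$. Under Assumption 2, the two theorems give $K(\varepsilon)\asymp N_\varepsilon^{d/2}$ almost surely. Equivalently,
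$$-\log\inf_{\dim V\le K}\ell(V)\asymp K^{2/d}\log K.$$

**Example 2 (The rank condition).** Condition (a) holds for exponential tilts $t(x)=x$ of a smooth positive density on a box, a simplex or a ball. An instance is the truncated normal model with unknown mean and known covariance.

Condition (b) holds for an open dense set of smooth maps $t$ when $\mathcal M$ has no boundary and $p\ge2d-1$. Indeed, by Thom's transversality theorem, the points of rank $d-k$ generically form a submanifold of codimension $k(p-d+k)$ (Golubitsky & Guillemin, 1973, Chapter II). This set is empty for $k\ge2$ and has dimension $d-1\le p-d$ for $k=1$.

Theorems 2 and 3 are proved in Appendices B and C. For the lower bound, $K$ test functions determine the mean map approximately through $O(K^2)$ inner products, while the model has of order $N_\varepsilon^d$ moments that matter at this accuracy. For the upper bound, we spend $O(N_\varepsilon)$ test functions to reduce the Stein equation to a polynomial identity. The following lemma solves that identity economically.

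**Lemma 3.** *Let $d\ge2$, and let $G$ be a polynomial in $d$ variables of degree less than $n$ in each. There is a space $W$ of polynomial vectors, of dimension at most $Cn^{d/2}$ with $C$ depending only on $d$, such that for every $\theta\in\mathbb R^d$ some $H\in W$ satisfies*
$$G(\theta)-G(z)=\sum_{i=1}^d(\theta_i-z_i)H_i(z)\quad\text{for all }z.$$

*Proof.* Write $[n]=\{0,\dots,n-1\}$, $k=\lfloor d/2\rfloor$ and $l=\lceil\sqrt n\rceil$. For even $d$, put $A=[n]^k\times\{0\}^k$ and $B=\{0\}^k\times[n]^k$. For odd $d$, put
$$A=[n]^k\times\{0\}^k\times[l],\qquad B=\big(\{0\}^k\times[n]^k\times l[l]\big)\cup\big(\{0\}^{2k}\times[l^2]\big).$$
Both sets have $O(n^{d/2})$ elements, and $A+B\supset[n]^d$. Hence $G(z)=\sum_{\alpha\in A}z^\alpha G_\alpha(z)$, where each $G_\alpha$ uses only exponents in $B$. It follows that
$$G(\theta)-G(z)=\sum_{\alpha\in A}(\theta^\alpha-z^\alpha)G_\alpha(z)+\sum_{\alpha\in A}\theta^\alpha\big(G_\alpha(\theta)-G_\alpha(z)\big).\tag{6}$$

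Each nonzero $\gamma\in A$ has a parent $\gamma-e_{i(\gamma)}$ in $A$, and each nonzero $\gamma\in B$ has a parent $\gamma-e_{j(\gamma)}$ in $B$. Fixing parents makes both sets into trees rooted at $0$. Write $\gamma\preceq\alpha$ if $\gamma$ is a nonzero vertex on the path from $0$ to $\alpha$. Telescoping along paths gives, for $\alpha\in A$ and $\beta\in B$,
$$\theta^\alpha-z^\alpha=\sum_{\gamma\preceq\alpha}(\theta-z)_{i(\gamma)}\,\theta^{\gamma-e_{i(\gamma)}}z^{\alpha-\gamma},\qquad\theta^\beta-z^\beta=\sum_{\gamma\preceq\beta}(\theta-z)_{j(\gamma)}\,z^{\gamma-e_{j(\gamma)}}\theta^{\beta-\gamma}.$$
Insert the first identity in the first sum of (6), and the second in the second. We may then take $W$ to be the span of the vectors
$$e_{i(\gamma)}\sum_{\alpha\succeq\gamma}z^{\alpha-\gamma}G_\alpha(z)\quad(0\ne\gamma\in A),\qquad e_{j(\gamma)}z^{\gamma-e_{j(\gamma)}}\quad(0\ne\gamma\in B).\qquad∎$$

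## 4 Optimal dictionaries and the Wasserstein geometry

The Wasserstein score functions (Li & Zhao, 2023) are the centred solutions of $\mathcal A_\theta\nabla\Phi_{\theta,j}=-(t_j-m_j(\theta))$. At a single parameter, their gradients form an efficient dictionary. This section shows that approximating them over a parameter ball can be far from optimal.

Consider the von Mises–Fisher model with concentration at most $r$, that is,
$$\mathcal M=\mathbb S^{d-1},\qquad d\ge3,\qquad t(x)=x,\qquad b=0.$$
Let $K_\nabla(\varepsilon)$ be defined like $K(\varepsilon)$, but over dictionaries consisting of gradient fields. Put $s=x_d$, and let $R_j=x_je_d-x_de_j$ be the rotation field in the $(j,d)$ plane. Define
$$V_n=\operatorname{span}\{s^k\nabla s,\ s^kR_1,\ \dots,\ s^kR_{d-1}:0\le k<n\}.$$

**Theorem 4.** *In this model the following hold as $\varepsilon\to0$.*

1. *The dictionary $V_n$ has size at most $dn$, and $\ell(V_n)\le(C/n)^{2n}$. Moreover,*
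$$(1-o(1))N_\varepsilon\le K(\varepsilon)\le(d+o(1))N_\varepsilon.$$
2. *Suppose a dictionary comes within $L^2(q_\theta)$-distance $O(\sqrt\varepsilon)$ of $\nabla\Phi_{\theta,j}$, uniformly over $j$ and $\theta\in\Theta_0$. Then its size is at least $(2/(d-1)!-o(1))N_\varepsilon^{d-1}$.*
3. *We have*
$$K_\nabla(\varepsilon)\sim\frac2{(d-1)!}N_\varepsilon^{d-1},$$
*and gradients of spherical harmonics attain this size.*

**Remark 2 (Why non-gradient fields help).** Nagai & Yano (2026a, Remark 1) admit non-gradient fields for computational reasons. At a fixed $\theta$, the Helmholtz decomposition replaces any field by a gradient without changing $\mathcal A_\theta f$. That gradient depends on $\theta$, however. One fixed field can therefore stand in for a whole family of gradients, and Theorem 4 measures the resulting gain.

The proof uses two lemmas, and all three proofs are in Appendix D. The first lemma solves the Stein equation with coefficients that depend on one coordinate only.

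**Lemma 4.** *For $\theta\in\Theta_0$ and $1\le j\le d$, the equation $\mathcal A_\theta f=x_j-m_j(\theta)$ has a solution*
$$f=\chi(s)\nabla s+\sum_{i<d}\psi_i(s)R_i,$$
*where $\chi$ and the $\psi_i$ are entire functions bounded by $Ce^{C|s|}$ on $\mathbb C$.*

The second lemma expands the Wasserstein score in the radial direction. Such Bessel expansions are familiar from rotational diffusion in a uniform field. Let $\nu=d/2-1$, let $P_k$ be the Gegenbauer polynomial of index $\nu$ normalized by $P_k(1)=1$, and let $I_\nu$ be the modified Bessel function.

**Lemma 5.** *For a unit vector $\xi$ and $\theta=r\xi$, the function $-\sum_j\xi_j\Phi_{\theta,j}$ equals, up to an additive constant,*
$$h_\xi(x)=\sum_{k\ge1}a_kP_k(\xi^\top x),\qquad a_k=(-1)^k\frac{2(k+\nu)}{k(k+2\nu)}\,\frac{I_{k+\nu}(r)}{rI_\nu(r)}.$$

## 5 Conclusion

We measured how far a fixed set of test functions can take SMoM in smooth exponential families on compact manifolds. The optimal size is asymptotic to $N_\varepsilon$ for one parameter under Assumption 1. For $d\ge2$ under Assumption 2, it has order $N_\varepsilon^{d/2}$ for almost every perturbed base $b_\omega$. In the von Mises–Fisher model with $d\ge3$, restricting to gradients raises the order from $N_\varepsilon$ to $N_\varepsilon^{d-1}$.

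These results concern asymptotic variances for a fixed model and parameter ball. They do not address the finite-sample cost of estimating the optimal coefficients. Assumption 2 also requires $d\le p$. For models with many more parameters than dimensions, such as the Bingham model, we leave open the exponent between the bounds of Theorem 1 and (3).

## Appendix A: Proof of the general upper bound

We prove (3). Let $\mathcal H$ be the completion of the smooth fields compactly supported in $\mathcal M^\circ$ under the norm $(\|F\|_2^2+\|\nabla\cdot F\|_2^2)^{1/2}$. The divergence with domain $\mathcal H$ has adjoint $-\nabla$ with domain $H^1(\mathcal M^\circ)$. By the Poincaré inequality and the closed range theorem, the divergence maps $\mathcal H$ onto the $L^2$ functions of integral zero. Let $\mathsf S$ be a bounded right inverse, and define
$$f_{\theta,j}=e^{-\theta^\top t-b}\,\mathsf S\big[(Z(\theta)t_j-\partial_jZ(\theta))\,e^{\theta^\top t+b}\big].$$
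Then $\mathcal A_\theta f_{\theta,j}=Z(\theta)(t_j-m_j(\theta))$.

The map $\theta\mapsto f_{\theta,j}$ is entire with values in the complexification of $\mathcal H$, and its norm is at most $Ce^{C\|\theta\|}$. By Cauchy's estimates, its Taylor polynomial of degree $n-1$ has error at most $(C/n)^n$ on $\Theta_0$. Over all $j$, these polynomials have $d\binom{n+d-1}d$ coefficients. Replace each coefficient by a sufficiently close smooth compactly supported field. By (2), the span of these fields has loss at most $(C/n)^{2n}$, which gives (3). ∎

## Appendix B: Proof of Theorem 2

Put $\mathcal D_\theta F=\nabla\cdot F+\langle F,\nabla(\theta^\top t)\rangle$, so that $e^b\mathcal A_\theta f=\mathcal D_\theta(e^bf)$. All fields in this appendix are smooth and compactly supported in $\mathcal M^\circ$.

Every coordinate domain used below is relatively compact in a larger chart. Near the boundary, we first extend $t$ and the metric smoothly across it. In a chart we multiply functions and fields by the volume density. This makes the divergence Euclidean and changes norms by bounded factors.

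**Definition 2.** For open sets $U,U'\subset\mathcal M^\circ$, we say that $U$ *reduces to* $U'$ if there is a constant $C$ with the following property. For every $n\ge1$ and $g\in C_c^\infty(U)$, there are $\tilde g\in C_c^\infty(U')$ and a space $W$ of fields with $\dim W\le Cn$ such that
$$\|\tilde g\|_\infty\le C^n\|g\|_\infty,\qquad\sup_{\theta\in\Theta_0}\min_{F\in W}\|g-\tilde g-\mathcal D_\theta F\|_\infty\le(C/n)^n\|g\|_\infty.$$

This relation is transitive. We construct reductions with the following bump function. Given $h>0$, fix a smooth probability density $\zeta$ supported in $(-h,h)$, and let $\rho$ be the $n$-fold convolution of $n\zeta(n\,\cdot)$. It is a probability density supported in $(-h,h)$, and
$$\hat\rho(z):=\int e^{zs}\rho(s)\,ds=\hat\zeta(z/n)^n.$$
Since $\hat\zeta(0)=1$, and since we may differentiate $k$ of the convolution factors once each,
$$|\hat\rho(z)|\ge2^{-n}\quad(|z|\le cn),\qquad\|\rho^{(k)}\|_\infty\le(Cn)^{k+1}\quad(k<n).\tag{7}$$

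**Lemma 6.** *Let $(y,s)\in Y\times J$ be coordinates, and let $J'\subset J$ be open intervals with $Y\times J'\subset\mathcal M^\circ$. Suppose that:*

- *$t(y,s)=t^0(y)+\tau(y,s)\xi$ for a fixed $\xi\in\mathbb R^d$ and a smooth scalar function $\tau$;*
- *each line $\{y\}\times J$ meets $\mathcal M^\circ$ in an interval;*
- *$\partial_s\tau>0$ on $Y\times J'$, and for some $h>0$ we have $\tau(y,J')\supset[-h,h]$ for every $y$.*

*Then $(Y\times J)\cap\mathcal M^\circ$ reduces to $Y\times J'$.*

*Proof.* Define $c_k(y)$ by the Taylor expansion
$$\frac1{\hat\rho(z)}\int e^{z\tau(y,s)}g(y,s)\,ds=\sum_{k\ge0}c_k(y)z^k.$$
Set
$$\tilde g=(\partial_s\tau)\sum_{k<n}c_k(y)(-1)^k\rho^{(k)}(\tau)\tag{8}$$
on $Y\times J'$, and $\tilde g=0$ elsewhere. Then $\tilde g\in C_c^\infty(Y\times J')$. Cauchy's estimates on $|z|=cn$ give $|c_k|\le C^n(cn)^{-k}\|g\|_\infty$. With (7), this yields $\|\tilde g\|_\infty\le C^n\|g\|_\infty$.

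We have $\int e^{z\tau}\tilde g\,ds=\hat\rho(z)\sum_{k<n}c_kz^k$. Hence $\int\tau^k(g-\tilde g)\,ds=0$ on every line, for all $k<n$. For these $k$, put
$$F_k(y,s)=\int_{v<s}\frac{(\tau(y,v)-\tau(y,s))^k}{k!}\,(g-\tilde g)(y,v)\,dv.$$
Because the moments vanish, $F_k$ is supported on each line within the convex hull of the support of $g-\tilde g$. It is therefore compactly supported in $\mathcal M^\circ$.

Moreover, $\partial_sF_0=g-\tilde g$ and $\partial_sF_k=-(\partial_s\tau)F_{k-1}$ for $k\ge1$. With $\lambda=\theta^\top\xi$, the sum telescopes:
$$\mathcal D_\theta\Big(\sum_{k<n}\lambda^kF_k\,\partial_s\Big)=g-\tilde g+\lambda^n(\partial_s\tau)F_{n-1}.$$
The last term is at most $(C/n)^n\|g\|_\infty$. Take $W$ to be the span of the $n$ fields $F_k\partial_s$. ∎

*Proof of Theorem 2.* Let $\mathcal R$ be the set of interior points where $t$ has rank $d$. It is connected: it equals $\mathcal M^\circ$ in case (a), and its complement has codimension at least $d\ge2$ in case (b). A *box* is an open coordinate rectangle in $\mathcal R$ whose first $d$ coordinates equal $t_1,\dots,t_d$ up to additive constants. Fix a box $U_0$ of the form $(-2h,2h)^p$.

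*Step 1: every box reduces to $U_0$.* Apply Lemma 6 in each coordinate in turn, with $\xi=e_i$ for $i\le d$ and $\xi=0$ for $i>d$. This shows that a box reduces to any subrectangle, and hence to any box that it meets. Since $\mathcal R$ is connected, a finite chain of overlapping boxes leads to $U_0$.

*Step 2: $\mathcal M^\circ$ reduces to $U_0$.* By compactness and a partition of unity, it suffices to show that each $x_0\notin\mathcal R$ has a neighbourhood whose intersection with $\mathcal M^\circ$ reduces to a box.

In case (a), $x_0$ is a boundary point. Take coordinates in which $t$ is affine. After a linear change, $\partial_s$ points strictly inward through every face near $x_0$. Choose $J'$ around an interior point on the $s$-line through $x_0$, and let $\tau$ be a translate of $s$.

In case (b), renumber the statistics so that $\nabla t_1,\dots,\nabla t_{d-1}$ are independent at $x_0$. Extend $t_1,\dots,t_{d-1}$ to coordinates. Their common level set through $x_0$ has dimension $p-d+1>\dim\Sigma$. It thus contains points of rank $d$ arbitrarily near $x_0$, so $t_d$ is not constant on it near $x_0$. Some coordinate segment in this level set therefore joins $x_0$ to a point $x_1$ where $t_d$ has nonzero derivative along the segment. In particular, $x_1\in\mathcal R$. Take $s$ along the segment, oriented so that the derivative is positive. Put $\xi=e_d$ and $\tau=t_d-t_d(x_1)$, and choose $J'$ around $x_1$.

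In both cases, if $J'$ and then $Y$ are small enough, Lemma 6 applies and $Y\times J'$ lies in a box.

*Step 3: the polynomial identity.* Let $g\in C_c^\infty(\mathcal M^\circ)$. Reduce it to $U_0$, and then apply (8) once more in each coordinate $s_i$, with $\tau=s_i$. Each of these last operations is linear and acts on one variable only. The result is therefore $G(D)\varrho$, where
$$D_i=-\partial_{s_i},\qquad\varrho=\prod_{i=1}^p\rho(s_i),$$
and $G$ is a polynomial of degree less than $n$ in each variable. On $U_0$,
$$\mathcal D_\theta F=\sum_{i\le d}(\theta_i-D_i)F_i-\sum_{i>d}D_iF_i.$$
The terms of $G(D)\varrho$ containing some $D_i$ with $i>d$ add up to $\mathcal D_\theta F$ for one field $F$ that does not depend on $\theta$. After adding this field, we may assume that $G$ involves only $d$ variables. Lemma 3 then gives
$$G(\theta)\varrho-G(D)\varrho=\mathcal D_\theta\big(H(D)\varrho\big),$$
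where $H(D)\varrho$ lies in a fixed space of dimension $O(n^{d/2})$.

Altogether, there is a space of $O(n^{d/2})$ fields with the following property. For every $\theta\in\Theta_0$, the function $g$ is within $(C/n)^n\|g\|_\infty$ of $\mathcal D_\theta F+\lambda\varrho$, for some $F$ in that space and some $\lambda\in\mathbb R$.

*Step 4: the Fisher scores.* Choose $\beta\in C_c^\infty(\mathcal M^\circ)$ with $0\le\beta\le1$ and $\|1-\beta\|_2\le n^{-n}$. Apply Step 3 to $\beta e^b,\beta t_1e^b,\dots,\beta t_de^b$, and let $W$ be the sum of the resulting spaces. For every $j$ and $\theta\in\Theta_0$, there are $F\in W$ and $\lambda\in\mathbb R$ with
$$\|(t_j-m_j(\theta))e^b-\mathcal D_\theta F-\lambda\varrho\|_2\le(C/n)^n.$$
The first two terms have integral zero against $e^{\theta^\top t}$. Since $\varrho$ is a probability density, $|\lambda|\le(C/n)^n$. As $\|\varrho\|_\infty\le Cn^p$, the term $\lambda\varrho$ can be absorbed into the error. By (2), the dictionary $e^{-b}W$ has loss at most $(C/n)^{2n}$, and its size is $O(n^{d/2})$. ∎

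## Appendix C: Proof of Theorem 3

All constants here are uniform in $\omega$, because the functions $b_\omega$ are uniformly bounded. We use two known facts.

First, for a fixed cube, the coefficient vector of a polynomial of degree at most $n$ has norm at most $C^n$ times the polynomial's $L^2$ norm on that cube. This follows by expanding in Legendre polynomials.

Second, $L\ge D$ real polynomials of degree at most $k$ in $D$ variables realize at most $(8ekL/D)^D$ sign vectors in $\{-,0,+\}^L$ (Warren, 1968, in the form given by Goldberg & Jerrum, 1995).

Put $\delta=n^{-4n}$, and write $m^\omega$ for the mean map with base $b_\omega$.

**Lemma 7.** *Fix $C_0$. Let $\Omega$ be a set such that $\sup_{\Theta_0}\|m^\omega-m^{\omega'}\|\le C_0\delta$ for all $\omega,\omega'\in\Omega$. If $n$ is large, independently of $\Omega$, then $\Omega$ has outer probability at most $n^{-n^{d+1}/d!}$.*

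*Proof.* We may replace $\Omega$ by its closure in the product topology. Take $\omega,\omega'\in\Omega$. Since
$$\log\mathrm E_0^\omega[e^{\theta^\top t}]=\int_0^1\theta^\top m^\omega(v\theta)\,dv,$$
the two moment generating functions differ by at most $C\delta$ on $\Theta_0$. Their Taylor polynomials of degree $4n$ then differ by at most $C\delta+C^n/(4n)!\le C^n\delta$. By the coefficient bound, the moment differences $\Delta_\alpha=\mathrm E_0^\omega[t^\alpha]-\mathrm E_0^{\omega'}[t^\alpha]$ satisfy
$$|\Delta_\alpha|\le C^nn!\,\delta,\qquad|\alpha|\le n.\tag{9}$$

Suppose also that $\omega_\alpha=\omega'_\alpha$ for all $|\alpha|>n$. Put $u_\alpha=\eta(\omega_\alpha-\omega'_\alpha)/\alpha!$ and $P=\sum_\alpha u_\alpha t^\alpha$. Differentiating along the segment from $\omega'$ to $\omega$ gives
$$\sum_\alpha u_\alpha\Delta_\alpha=\int_0^1\operatorname{Var}_0^{\,\omega'+v(\omega-\omega')}[P]\,dv.$$
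Because $t$ has rank $d$ somewhere, its law under each of these distributions dominates a fixed multiple of Lebesgue measure on a fixed cube. The coefficient bound shows that every variance in the integral is at least $c^n\|u\|^2$. Together with (9), this yields
$$|\omega_\alpha-\omega'_\alpha|\le C^n(n!)^2\delta\le n^{-n}$$
for large $n$.

Thus, given the coordinates with $|\alpha|>n$, each remaining coordinate is confined to an interval of length $n^{-n}$. There are $\binom{n+d}d-1\ge n^d/d!$ such coordinates, and Fubini's theorem finishes the proof. ∎

*Proof of Theorem 3.* Let $K=K_n$ be the largest integer for which $D=(d+1)^2(K+1)^2$ satisfies
$$4(d+2)D\le\frac{n^d}{2\,d!}.\tag{10}$$
Then $K_n/n^{d/2}$ tends to a positive constant depending only on $d$. Let $E_n$ be the set of $\omega$ for which some fields $f_1,\dots,f_K$ span a dictionary of loss at most $\delta^2$. Fix a $\delta$-net $\mathcal G\subset\Theta_0$ with at most $C\delta^{-d}$ points.

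Take $\omega\in E_n$ and such fields. For $\lambda>0$, let $\Gamma\in\mathbb R^D$ be the Gram matrix of the following $(d+1)(K+1)$ vectors in $L^2(\mathcal M)\oplus\mathbb R^K$:
$$1\oplus0,\qquad t_j\oplus0,\qquad\mathcal A_0f_k\oplus\lambda e_k,\qquad\langle f_k,\nabla t_j\rangle\oplus0.$$
For $\theta\in\mathcal G$, regress $t_j\oplus0$ on the linearly independent vectors $1\oplus0$ and $\mathcal A_\theta f_k\oplus\lambda e_k$, $1\le k\le K$. Let $\hat m_j(\theta)$ be the intercept.

Since $\mathcal G$ is finite, (2) lets us choose $\lambda$ so small that all these regressions have residual norm at most $C\delta$. Apply $\mathrm E_\theta^\omega$ to the first component of a residual. Stein's identity gives
$$|\hat m_j(\theta)-m_j^\omega(\theta)|\le C\delta.\tag{11}$$
In particular, $|\hat m_j(\theta)|\le C_1$ for a fixed $C_1$.

By (1) and Cramer's rule, $\hat m_j(\theta)=P_{\theta,j}(\Gamma)/Q_\theta(\Gamma)$ with $Q_\theta(\Gamma)>0$. The polynomials $P_{\theta,j}$ and $Q_\theta$ have degree at most $K+1$ and do not depend on $\omega$ or the fields. Partition $E_n$ according to the signs at $\Gamma$ of the polynomials
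$$P_{\theta,j}-l\delta Q_\theta,\qquad\theta\in\mathcal G,\quad j\le d,\quad l\in\mathbb Z,\quad|l\delta|\le C_1+1.$$
For large $n$, their number $L$ satisfies $D\le L\le C\delta^{-d-1}$. The partition therefore has at most $\delta^{-(d+2)D}$ classes.

Within a class, the intercepts agree up to $\delta$ on $\mathcal G$. The mean maps are uniformly Lipschitz, so by (11) they agree up to $C\delta$ on $\Theta_0$. Lemma 7 and (10) now bound the outer probability of $E_n$ by
$$n^{4(d+2)nD}\,n^{-n^{d+1}/d!}\le n^{-n^{d+1}/(2\,d!)}.$$
By the Borel–Cantelli lemma, almost surely $K(n^{-8n})>K_n$ for all large $n$. Finally, if $(n+1)^{-8(n+1)}<\varepsilon\le n^{-8n}$, then $K(\varepsilon)\ge K(n^{-8n})$ and $N_\varepsilon\sim4n$. ∎

## Appendix D: Proofs for Section 4

*Proof of Lemma 4.* Write $x=(x',s)$, $\theta=(\theta',a)$ and $\kappa=\|\theta'\|$. Primes on functions denote derivatives in $s$. The rotation fields have divergence zero, $\nabla s=e_d-sx$, and $\Delta s=-(d-1)s$. Hence
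$$\begin{aligned}\mathcal A_\theta(\psi R_j)&=x_j(\psi'+a\psi)-\theta_js\psi,\\ \mathcal A_\theta(\chi\nabla s)&=(1-s^2)(\chi'+a\chi)-(d-1)s\chi-s\chi\,\theta'^\top x'.\end{aligned}\tag{12}$$

The function $\psi_*(s)=\int_0^se^{-av}\,dv$ satisfies $\psi_*'+a\psi_*=1$. For $j<d$, it follows that
$$x_j-m_j(\theta)-\mathcal A_\theta(\psi_*R_j)=\theta_js\psi_*(s)-m_j(\theta).$$
The remaining score $s-m_d(\theta)$ is already a function of $s$. It therefore suffices to solve $\mathcal A_\theta f=u(s)$, where $u$ is entire, $|u(s)|\le Ce^{C|s|}$, and $\mathrm E_\theta[u]=0$.

By (12), the field $f=\chi\nabla s+\psi\sum_{j<d}\theta_jR_j$ is a solution provided that
$$\psi'+a\psi=s\chi,\qquad(1-s^2)(\chi'+a\chi)-(d-1)s\chi-\kappa^2s\psi=u.\tag{13}$$

*Solving (13).* Put $\sigma=(1-s^2)^{(d-3)/2}$ and $w=(1-s^2)\sigma$. Let $B(s)$ be the average of $\exp(\sqrt{1-s^2}\,\theta'^\top y)$ over $y\in\mathbb S^{d-2}$. This function is even and entire, and $B\ge1$ on $[-1,1]$. As a function of the radius $\sqrt{1-s^2}$, it solves $\Delta B=\kappa^2B$ in $\mathbb R^{d-1}$. In terms of the entire function $B_1=B'/s$, that equation reads
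$$(wB_1)'=\kappa^2s\sigma B.$$
Define
$$Y(s)=\frac1{w(s)}\int_{-1}^su(v)e^{av}B(v)\sigma(v)\,dv,\qquad H(s)=\int_0^s\frac{vY(v)}{B(v)^2}\,dv,$$
and put $\Psi=BH$ and $X=Y/B+B_1H$. Direct differentiation gives
$$\Psi'=sX,\qquad(wX)'=\sigma\,(ue^{as}+\kappa^2s\Psi).$$
Thus $\psi=e^{-as}\Psi$ and $\chi=e^{-as}X$ solve (13).

*Growth of the solution.* The substitution $v=-1+\lambda(1+s)$ shows that $Y$ extends holomorphically to $\mathbb C\setminus[1,\infty)$. The density of $s$ under $q_\theta$ is proportional to $e^{as}B\sigma$, so the integral defining $Y$ vanishes at $s=1$. We may therefore integrate from $1$ instead, which shows that $Y$ also extends to $\mathbb C\setminus(-\infty,-1]$. Hence $Y$ is entire, and these formulas bound it on compact sets uniformly in $\theta\in\Theta_0$.

Choose a bounded convex complex neighbourhood $\mathcal U$ of $[-1,1]$ on which $|B|\ge1/2$ for all $\theta\in\Theta_0$. Then $\psi$ and $\chi$ are holomorphic and uniformly bounded on $\mathcal U$. With $\tilde\chi=s\chi$, the system (13) becomes
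$$\psi'=\tilde\chi-a\psi,\qquad\tilde\chi'=\Big(\frac1s-a\Big)\tilde\chi+\frac s{1-s^2}\big((d-1)\tilde\chi+\kappa^2s\psi+u\big).$$
Its singular points $0,\pm1$ lie in $\mathcal U$, and its coefficients are bounded outside $\mathcal U$. The solution therefore continues analytically along every ray from the origin, and so it is entire. Gronwall's inequality along these rays gives the bound $Ce^{C|s|}$. ∎

*Proof of Lemma 5.* As a function of $v=\xi^\top x$, the polynomial $P_k$ satisfies
$$\Delta P_k=-k(k+2\nu)P_k,\qquad(1-v^2)P_k'=\frac{k(k+2\nu)}{2(k+\nu)}(P_{k-1}-P_{k+1}).$$
Put $y_k=(-1)^kI_{k+\nu}(r)/(rI_\nu(r))$. Then $ry_0=1$, and the Bessel recurrence gives $r(y_{k+1}-y_{k-1})=2(k+\nu)y_k$. The $y_k$ decay factorially, so we may differentiate term by term:
$$\mathcal A_{r\xi}\nabla h_\xi=\sum_{k\ge1}y_k\big(r(P_{k-1}-P_{k+1})-2(k+\nu)P_k\big)=\xi^\top x+ry_1.$$
The left side has mean zero, so the right side equals $\xi^\top(x-m(r\xi))$. Solutions of this equation are unique up to constants. ∎

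*Proof of Theorem 4.*

*Part 1.* Truncate the functions in Lemma 4 to their Taylor polynomials of degree $n-1$. By Cauchy's estimates, the errors in $C^1[-1,1]$ are at most $(C/n)^n$. Equations (12) and (2) give $\ell(V_n)\le(C/n)^{2n}$, and hence the upper bound on $K(\varepsilon)$. The lower bound follows from Theorem 1 and Example 1.

*Part 2.* From now on, $\|\cdot\|$ denotes the $L^2$ norm for the uniform probability measure. It is equivalent to the $L^2(q_\theta)$ norm, uniformly on $\Theta_0$. Let $Y_{k1},\dots,Y_{kd_k}$ be an orthonormal basis of the spherical harmonics of degree $k$, and put
$$\lambda_k=k(k+2\nu),\qquad D_n=\sum_{k=1}^nd_k\sim\frac{2n^{d-1}}{(d-1)!}.$$
The fields $E_{ki}=\nabla Y_{ki}/\sqrt{\lambda_k}$, $k\ge1$, are orthonormal. Lemma 5 and the addition formula give
$$\nabla h_\xi=\sum_{k,i}\sigma_kY_{ki}(\xi)E_{ki},\qquad\sigma_k=a_k\sqrt{\lambda_k}/d_k.$$
Since $I_{k+\nu}(r)\ge(r/2)^{k+\nu}/\Gamma(k+\nu+1)$, we have $|\sigma_k|\ge(c/n)^n$ for $1\le k\le n$.

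Let $V$ be any dictionary. The squared norms of the projections of the $E_{ki}$ onto $V$ sum to at most $\dim V$. Averaging over uniform $\xi$ therefore gives
$$\int\operatorname{dist}(\nabla h_\xi,V)^2\,d\xi=\sum_{k,i}\sigma_k^2\operatorname{dist}(E_{ki},V)^2\ge(c/n)^{2n}(D_n-\dim V).$$
Under the hypothesis of part 2, the left side is $O(\varepsilon)$. Fix $\eta\in(0,1)$ and take $n=\lfloor(1-\eta)N_\varepsilon\rfloor$. Then $\varepsilon=o((c/n)^{2n})$, which forces $\dim V\ge D_n$ for small $\varepsilon$. Letting $\eta\to0$ proves part 2.

*Part 3.* Integration by parts and the Poincaré inequality give
$$\|\nabla g\|\le C\|\mathcal A_\theta\nabla g\|\tag{14}$$
for smooth $g$ and $\theta\in\Theta_0$. By (2) and (14), a dictionary of gradients with loss at most $\varepsilon$ satisfies the hypothesis of part 2. This proves the lower bound on $K_\nabla(\varepsilon)$.

For the upper bound, fix $\Phi=\Phi_{\theta,j}$, which is smooth by elliptic regularity. Let $\Phi_k$ be its projection onto the harmonics of degree at least $k$. The operator $g\mapsto\langle\nabla(\theta^\top x),\nabla g\rangle$ raises the degree by at most one, and $x_j-m_j(\theta)$ has degree one. Projecting the equation for $\Phi$ onto degrees at least $k$ thus gives, for $k\ge2$,
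$$k\|\nabla\Phi_k\|\le\|\Delta\Phi_k\|\le r\|\nabla\Phi_{k-1}\|.$$
By (14), $\|\nabla\Phi_1\|\le C$. Therefore $\|\nabla\Phi_k\|\le Cr^{k-1}/k!$, and
$$\|\mathcal A_\theta\nabla\Phi_{n+1}\|\le r\|\nabla\Phi_n\|+r\|\nabla\Phi_{n+1}\|\le(C/n)^n.$$
The field $\nabla(\Phi-\Phi_{n+1})$ lies in the span of the gradients of the harmonics of degrees $1,\dots,n$. By (2), this dictionary of size $D_n$ has loss at most $(C/n)^{2n}$. Taking the least $n$ with $(C/n)^{2n}\le\varepsilon$, which satisfies $n\sim N_\varepsilon$, gives the matching upper bound. ∎
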